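\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=1in,bottom=1.25in,left=1.25in,right=1.25in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\def\R{\mathbb R}
\def\cM{\mathcal M}
\def\cT{\mathcal T}
\def\cL{\mathcal L}
\def\cH{\mathcal H}
\def\eps{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\osc}{osc}
\newcommand{\ud}{\,\mathrm d}

\begin{document}
\title{Free boundary regularity in unbalanced optimal transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When a marginal penalization has a finite slope at zero, as the $\chi^2$ divergence does, unbalanced optimal transport may discard part of the mass, and the transported density then vanishes along a free boundary. We study this regime for the quadratic cost and smooth positive densities on two bounded convex domains of $\R^n$, which may overlap. For smooth, strictly convex, superlinear entropies, the optimal plan is induced by a smooth diffeomorphism between the active regions. If the source entropy is a power $q>1$, the free boundary is a locally $C^{1,1}$ hypersurface of the source domain, with no singular point. If the target domain is moreover smooth, the free boundary is locally $C^{2,\alpha}$ for some $\alpha>0$. The optimal map is then locally Lipschitz up to the free boundary, and its inverse is H\"older there with the sharp exponent $1-1/q$. The main tool is a Pogorelov estimate for an indefinite metric, induced by a graph in Minkowski space, which changes signature at the free boundary.
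\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Unbalanced optimal transport compares two measures of arbitrary masses by replacing the marginal constraints with entropy penalizations \cite{CPSV,LMS}. The choice of the entropy affects the solution qualitatively. With the Kullback--Leibler divergence and a finite cost, every part of both measures is involved in the transport. With a quadratic penalization, which goes back to Benamou \cite{Ben}, mass that is too expensive to move is ignored altogether. The problem then selects an \emph{active region} in each domain. The same mechanism gives a compact support to the minimizing movements of the porous medium equation \cite{Otto}.

The regularity theory of these problems was started by Gallou\"et, Ghezzi and Vialard \cite{GGV}. They observed that the optimal potentials solve a standard transport problem between reweighted densities, and deduced by a bootstrap that regularity passes from the balanced problem to the unbalanced one. Their theorem \cite[Theorem 4]{GGV} assumes that the entropies have an infinite slope at zero, so that the reweighted densities keep their supports. For the $\chi^2$ divergence and all the other powers $q>1$, this assumption fails. The reweighted densities then degenerate, and their supports are unknown and need not be convex. Caffarelli's theorem \cite{Caf92} no longer applies, even in the interior.

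Two theories come close to this situation. The first is optimal partial transport, where the active densities jump across the free boundary and thus do not degenerate. Caffarelli and McCann \cite{CM} proved that this free boundary is $C^{1,\alpha}$ for separated strictly convex domains. Figalli \cite{Fig} and Indrei \cite{Ind} treated overlapping domains, away from the common region, and Chen, Liu and Wang \cite{CLW} reached $C^{2,\alpha}$ for smooth uniformly convex domains. The second is the boundary theory on \emph{prescribed} convex domains, see \cite{CFT} for recent developments. There, Jhaveri and Savin \cite{JS} studied densities that vanish like a power of the distance to the boundary. They obtained H\"older continuity of the map in every dimension, and second order boundary expansions in the plane. Unbalanced transport combines both difficulties: the boundary is free, and the Monge--Amp\`ere equation degenerates on it.

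\textbf{Contributions and structure of the article.}
We work with the quadratic cost and with smooth positive densities on two bounded convex domains of $\R^n$, $n\ge2$. The domains need be neither disjoint nor strictly convex.

In Section \ref{SecInterior} we remove the assumption on the slope at zero. For the smooth entropies of Definition \ref{DefEntropy}, the optimal map is a smooth diffeomorphism between the active regions (Theorem \ref{ThInterior}).

In Section \ref{SecCurvature} we prove that the free boundary is locally $C^{1,1}$ at each of its points (Theorem \ref{ThC11}). This holds under a condition on the source entropy that covers all the powers $q>1$, and it requires no regularity of the domains. The active region is a union of balls. We view the graph of their radii as a hypersurface of Minkowski space, and we estimate the Hessian of the potential in the induced metric.

Our main result, Theorem \ref{ThMain}, is proved in Section \ref{SecPower}. For a power entropy on the source and a smooth target domain, the free boundary is locally $C^{2,\alpha}$ for some $\alpha>0$, and the map is locally Lipschitz up to it. We also determine the exact rate at which the map degenerates. As an application, one step of the Wasserstein scheme for the porous medium equation, started from a smooth positive density on a smooth convex domain, has a $C^{2,\alpha}$ support.

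\section{Regularity in the active regions}\label{SecInterior}

\subsection{Entropies with a threshold}

Throughout the article, $X,Y\subset\R^n$ are bounded, open and convex. The measures $\rho_0,\rho_1$ have densities $f_0\mathbf 1_X$, $f_1\mathbf 1_Y$, where $f_0$ and $f_1$ are positive and $C^\infty$ near $\overline X$ and $\overline Y$. We consider
\begin{equation}\label{EqUOT}
\inf_{\gamma\ge0}\ D_{F_0}(\gamma_0,\rho_0)+D_{F_1}(\gamma_1,\rho_1)+\frac12\int|x-y|^2\ud\gamma(x,y)\,.
\end{equation}
Here $\gamma_0,\gamma_1$ are the marginals of $\gamma$, and $D_F(\mu,\rho)=\int F(\mathrm d\mu/\mathrm d\rho)\ud\rho$ if $\mu\ll\rho$, $+\infty$ otherwise. An entropy $F$ is convex, lower semicontinuous and nonnegative, with $F(1)=0$ and $F=+\infty$ on $(-\infty,0)$.

\begin{definition}\label{DefEntropy}
An entropy $F$ is \emph{smooth} if its Legendre transform $F^*$ is finite and $C^1$ on $\R$, and $g=(F^*)'$ is $C^\infty$ on $\{g>0\}=(m,+\infty)$. We call $m\in[-\infty,0)$ the \emph{threshold}.
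\end{definition}

The first requirement means that $F$ is superlinear and strictly convex on its domain. The function $g$ is continuous and nondecreasing, with $g(0)=1$. The relative entropy gives $g(s)=e^s$, and an exact marginal constraint gives $g\equiv1$. The \emph{power entropies} are given, for $q>1$ and $\lambda>0$, by
\begin{equation}\label{EqPower}
F(s)=\lambda\,\frac{s^q-qs+q-1}{q(q-1)},\qquad g(s)=c_0(s-m)_+^k,\qquad k=\frac1{q-1},
\end{equation}
with $m=-\lambda k$ and $c_0=|m|^{-k}$. The case $q=2$ is the $\chi^2$ divergence.

We always assume that $F_0,F_1$ are smooth and that $F_0$ is finite on $(0,+\infty)$. The latter means that $g_0(-\infty)=0$ and $g_0(+\infty)=+\infty$, and it guarantees existence.

\begin{definition}\label{DefSolution}
A \emph{solution} is a pair of functions on $\R^n$ such that
\[
u(x)=\max_{y\in\overline Y}\ x\cdot y-v(y),\qquad v(y)=\max_{x\in\overline X}\ x\cdot y-u(x),
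\]
and such that $(\nabla u)_*\gamma_0=\gamma_1$, where
\[
\phi=u-\tfrac12|x|^2,\quad \psi=v-\tfrac12|y|^2,\quad \gamma_0=g_0(\phi)\rho_0,\quad \gamma_1=g_1(\psi)\rho_1\,.
\]
The \emph{active regions} are $U=X\cap\{\phi>m_0\}$ and $V=Y\cap\{\psi>m_1\}$. The \emph{free boundary} is $\Sigma=\partial U\cap X$.
\end{definition}

Solutions exist by the linearization argument of \cite[Lemma 3]{GGV}, which we recall. The dual of \eqref{EqUOT} consists in minimizing $\int F_0^*(\phi)\ud\rho_0+\int F_1^*(\psi)\ud\rho_1$ under the constraint
\begin{equation}\label{EqConstraint}
\phi(x)+\psi(y)\ge-\tfrac12|x-y|^2 .
\end{equation}
One may restrict to conjugate pairs, and these form a compact set modulo the translations $(\phi+t,\psi-t)$. The derivative of the functional in $t$ is $|\gamma_0|-|\gamma_1|$. It has the sign of $t$ for large $|t|$, so a minimizer exists. Perturbing $\psi$ and taking the conjugate for $\phi$ gives $(\nabla u)_*\gamma_0=\gamma_1$.

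For any solution, the plan $(\mathrm{Id},\nabla u)_*\gamma_0$ achieves equality in \eqref{EqConstraint} and in Fenchel's inequalities, so it minimizes \eqref{EqUOT}. The minimizer is unique, by strict convexity of the entropies and Brenier's theorem \cite{Bre}. Hence $U$, $V$, $\Sigma$ and the optimal map $T=\nabla u|_U$ do not depend on the solution.

Let $\Gamma\subset\overline X\times\overline Y$ be the equality set of \eqref{EqConstraint}. The Legendre transform $u^*$ equals $v$ on $\overline Y$ and $+\infty$ elsewhere. Thus $\partial u(\R^n)=\overline Y$, and for $x\in\overline X$ we have $y\in\partial u(x)$ if and only if $(x,y)\in\Gamma$. Since $v$ is differentiable almost everywhere, $(\nabla v)_*\gamma_1=\gamma_0$ and
\begin{equation}\label{EqMass}
\gamma_1(\partial u(E))=\gamma_0(E)\qquad\text{for every Borel set }E\subset\R^n .
\end{equation}
The symmetric statements hold for $v$. We write $a\approx b$ when $C^{-1}b\le a\le Cb$.

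\begin{theorem}[Interior regularity]\label{ThInterior}
For every solution associated with smooth entropies, $u\in C^\infty(U)$, $v\in C^\infty(V)$, and $T:U\to V$ is a diffeomorphism with inverse $\nabla v$. In $U$,
\begin{equation}\label{EqMA}
\log\det D^2u=\log g_0(\phi)+H(x,u,\nabla u),
\end{equation}
where $H(x,z,y)=\log f_0(x)-\log f_1(y)-\log g_1(x\cdot y-z-\frac12|y|^2)$.
\end{theorem}

We use two results of Caffarelli \cite{Caf90a,Caf90b,Caf91}, see also \cite[Chapter 4]{FigBook}. They concern convex functions whose Monge--Amp\`ere measure has a density that is locally bounded between positive constants.
\begin{itemize}
\item[(C1)] If the contact set of a supporting affine function is not a single point, it has no extreme point in the interior of the domain.
\item[(C2)] A strictly convex solution is locally $C^{1,\alpha}$, and it is locally $C^{2,\alpha}$ if the density is $C^{\alpha}$. The estimates depend on the bounds on the data and on the modulus of strict convexity.
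\end{itemize}

\subsection{From the threshold to interior regularity}

The first lemma says that the two densities never degenerate together.

\begin{lemma}\label{LemThreshold}
Let $(x,y)\in\Gamma$ with $x\in X$ and $\phi(x)\ge m_0$. Then $\psi(y)>m_1$. If $\phi(x)=m_0$, then $y\ne x$.
\end{lemma}

\begin{proof}
We start with an observation. If $(x,y)\in\Gamma$, $\phi(x)>m_0$ and $\psi(y)\le m_1$, then the bound
\begin{equation}\label{EqQuadratic}
u(x')-u(x)-y\cdot(x'-x)\le C|x'-x|^2\qquad\text{for $x'\in X$ near $x$}
\end{equation}
is impossible. Indeed, for small $s$ there is a ball $B$ of radius $cs$ whose double lies in $X\cap B_s(x)$. By \eqref{EqQuadratic}, $\partial u(B)\subset B_{Cs}(y)$. Then \eqref{EqMass} gives $cs^n\le\gamma_1(B_{Cs}(y))=o(s^n)$, since $g_1(\psi(y))=0$. The same observation holds with $u$ and $v$ exchanged.

Assume that $m_1>-\infty$. Almost everywhere in $U$ we have $\psi(\nabla u)>m_1$, that is, $|\nabla\phi|^2<-2(\phi+m_1)$. Hence $\phi\le-m_1$ in $U$, and $\varrho=\sqrt{-2(\phi+m_1)}$ is locally $1$-Lipschitz in $U$.

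Let $(x,y)$ be as in the statement and suppose that $\delta=2(m_1-\psi(y))\ge0$. If $y=x$, then $\phi(x)\ge-m_1>m_0$. So $x\in U$ is a local maximum of $\phi$, and \eqref{EqQuadratic} holds, a contradiction.

Otherwise, set $R=|y-x|$ and $x_t=x+t(y-x)/R$. By \eqref{EqConstraint}, $x_t\in U$ for small $t>0$, and $\varrho(x')^2\le|x'-y|^2-\delta$ on $\overline U$, with equality at $x$. Therefore
\[
R^2-\delta-2t\varrho(x)\le\varrho(x_t)^2\le(R-t)^2-\delta .
\]
Letting $t\to0$ gives $\varrho(x)\ge R$, so $\delta=0$. It follows that $\varrho(x_t)=R-t$ and $(x_t,y)\in\Gamma$. Fix a small $t>0$, and $t'<t$ close to $t$. For $x'$ near $x_t$,
\[
R-t'-|x'-x_{t'}|\le\varrho(x')\le|x'-y| .
\]
Both bounds are smooth and they agree at $x_t$. Hence $\frac12(|x'-y|^2-\varrho(x')^2)\le C|x'-x_t|^2$. This is \eqref{EqQuadratic} for the pair $(x_t,y)$, again a contradiction.

Finally, suppose that $\phi(x)=m_0$ and $y=x$. Then $\psi(y)=-m_0>m_1$, so the points of $Y$ near $y$ belong to $V$. There we have $\psi\le-m_0=\psi(y)$. Thus $v$ satisfies the analogue of \eqref{EqQuadratic} at $y$, which is impossible.
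\end{proof}

The next lemma is Caffarelli's localization argument \cite{Caf90a,Caf92}. We give it in full, because the densities are bounded below only near one pair of points.

\begin{lemma}\label{LemStrict}
Let $\bar x\in U$ and $\bar y\in\partial u(\bar x)$. Then $Z=\{x\in\R^n:\bar y\in\partial u(x)\}$ reduces to $\{\bar x\}$.
\end{lemma}

\begin{proof}
By Lemma \ref{LemThreshold}, the densities of $\gamma_0$ and $\gamma_1$ are bounded below on $B_\delta(\bar x)$ and on $Y\cap B_\delta(\bar y)$, for some $\delta>0$. Set $w=u-\bar y\cdot x+v(\bar y)\ge0$, so that $Z=\{w=0\}$.

If $Z\neq\{\bar x\}$, choose $e\in Y-\bar y$ such that $e\cdot x$ is not constant on $Z$. The function $w-e\cdot x$ is coercive, so $e\cdot x$ attains its maximum over $Z$ at some $\hat x$. Take $x'\in Z$ with $e\cdot x'<e\cdot\hat x$. Take $t>0$ such that $b(x)=e\cdot(x-\hat x)+t$ is positive at $\bar x$ and at $x'$. The convex sets $S_\eps=\{w<\eps b\}$, $0<\eps\le1$, are uniformly bounded and contain $\bar x,x',\hat x$. Moreover, $\delta_\eps=\sup_{S_\eps}b-t$ tends to $0$ with $\eps$.

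By John's lemma and a homothety centered at $\bar x$, the set $S_\eps\cap B_\delta(\bar x)$ contains an ellipsoid $E$ with $|E|\ge c|S_\eps|$. On $E$ we have $0\le w\le C\eps$. Denoting by $\frac12E$ the concentric half, \eqref{EqMass} gives
\[
c|S_\eps|\le\gamma_0(\tfrac12E)\le C|\partial w(\tfrac12E)|\le C\eps^n/|S_\eps| .
\]

Let $P_\eps=(S_\eps-\hat x)^\circ$ be the polar set. The function $w-\eps b$ vanishes on $\partial S_\eps$ and equals $-\eps t$ at $\hat x$. Hence $\partial u(S_\eps)$ contains the interior of $\bar y+\eps e+\eps tP_\eps$. This set lies in $\overline Y$, so a homothety of fixed ratio centered at $\bar y+\eps e$ brings it into $B_\delta(\bar y)$. By \eqref{EqMass}, $c\eps^n|P_\eps|\le\gamma_0(S_\eps)\le C|S_\eps|$. The two estimates together give $|S_\eps||P_\eps|\le C$.

On the other hand, $P_\eps$ contains the point $e/\delta_\eps$ and the body $(S_\eps-S_\eps)^\circ$. This body has volume at least $c/|S_\eps|$ and lies in the slab $\{|z\cdot(\hat x-x')|\le1\}$. Taking the convex hull gives $|S_\eps||P_\eps|\ge c/\delta_\eps$, a contradiction.
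\end{proof}

\begin{proof}[Proof of Theorem \ref{ThInterior}]
Let $\bar x\in U$ and $\bar y\in\partial u(\bar x)$. If $\bar y$ were on $\partial Y$, the set $Z$ would contain a ray directed by an outer normal. So $\bar y\in Y$, and $\bar y\in V$ by Lemma \ref{LemThreshold}. Lemma \ref{LemStrict}, applied to $v$ at $\bar y$, gives $\partial u(\bar x)=\{\bar y\}$. By symmetry, $\nabla u:U\to V$ is a homeomorphism with inverse $\nabla v$. By \eqref{EqMass}, $u$ is a strictly convex Alexandrov solution of \eqref{EqMA} in $U$. Smoothness follows from (C2) and Schauder estimates.
\end{proof}

\subsection{First properties of the free boundary}

From now on $m_0>-\infty$, and we call $p=\phi-m_0$ the \emph{pressure}. Suppose that $x_0\in X$, $p(x_0)=0$ and $y\in\partial u(x_0)$. By \eqref{EqConstraint},
\begin{equation}\label{EqBall}
X\cap B_{|y-x_0|}(y)\subset U ,
\end{equation}
and $y\ne x_0$ by Lemma \ref{LemThreshold}. Thus $\Sigma=X\cap\{p=0\}$. We denote by $\mathcal N_Y(y)$ the outer normal cone of $Y$ at $y$.

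\begin{lemma}\label{LemBoundary}
Let $x_0\in\Sigma$ and $y_0\in\partial u(x_0)$. Then $y_0\in\partial Y$, and $\nabla v(y)\to x_0$ as $y\to y_0$ in $Y$. Moreover, $\{x:y_0\in\partial u(x)\}=x_0+\mathcal N_Y(y_0)$.
\end{lemma}

\begin{proof}
By Lemma \ref{LemThreshold}, the points of $Y$ near $y_0$ belong to $V$. If $y_0\in Y$, then $x_0=\nabla v(y_0)\in U$, which is false. So $y_0\in\partial Y$.

Let $x_1\in\overline U$ be a limit point of $\nabla v$ at $y_0$. Then $y_0$ is a subgradient of $u$ along $[x_0,x_1]$. If $x_1\ne x_0$, the function $p$ is strictly concave on this segment, so the midpoint lies in $U$. Its image $y_0$ then lies in $V$, a contradiction. The last assertion is \cite[Theorem 25.6]{Roc} for $u^*$: the subdifferential is the sum of the normal cone and of the closed convex hull of the limits of gradients.
\end{proof}

\section{Curvature of the free boundary: a Pogorelov estimate in Minkowski space}\label{SecCurvature}

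Set $G(s)=\log g_0(m_0+s)$. In this section we assume that, for some $C_0$ and all small $s>0$,
\begin{equation}\label{EqTame}
sG'(s)\le C_0,\qquad sG''(s)\ge-C_0\,G'(s).
\end{equation}
This holds for the power entropies, for which $G(s)=k\log s+\log c_0$.

\begin{theorem}[$C^{1,1}$ regularity]\label{ThC11}
Assume \eqref{EqTame}. Then $\Sigma$ is a locally $C^{1,1}$ hypersurface, with $U$ on one side. The map $T$ extends to a continuous injective map on $U\cup\Sigma$, and $T(\Sigma)\subset\partial Y$. Near each point of $\Sigma$,
\begin{equation}\label{EqHessian}
D^2u\le C\Big(I+\frac{\nabla p\otimes\nabla p}{2p}\Big)\qquad\text{in }U .
\end{equation}
\end{theorem}

Let us explain where \eqref{EqHessian} comes from. Define the radius $r(y)$ by $r^2=-2(\psi+m_0)$. Then $p(x)=\max_y\frac12(r(y)^2-|x-y|^2)$, so $U$ is the trace on $X$ of the union of the balls $B_{r(y)}(y)$. As in Laguerre geometry, we identify a ball with the point $(y,r)$ of Minkowski space, whose metric is $|\mathrm dy|^2-\mathrm dr^2$. The metric induced on the graph of $r$ is
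\[
\cM=I-\nabla r\otimes\nabla r,\qquad\text{where }\nabla r=\frac{y-x}r,\quad r^2=|y-x|^2+2p(x).
\]
It is positive definite for $p>0$, degenerate for $p=0$ and Lorentzian for $p<0$. Inequality \eqref{EqHessian} says that the eigenvalues of $\cM D^2u$ are bounded. In this form it makes sense on both sides of the free boundary, so it can be proved by an \emph{interior} maximum principle.

\subsection{Regularization}\label{SecReg}

Let $\vartheta$ be smooth and nondecreasing, equal to $0$ on $(-\infty,\frac12]$ and to $1$ on $[1,+\infty)$. Define $G_\eps\in C^\infty(\R)$ by $G_\eps=G$ on $[\eps,+\infty)$ and $G_\eps'(s)=\vartheta(s/\eps)G'(s)$. Then $G_\eps$ is constant on $(-\infty,\eps/2]$ and satisfies \eqref{EqTame} with the same $C_0$.

Replace $g_0(m_0+s)$ by $e^{G_\eps(s)}$. For small $\eps$, the argument of Section \ref{SecInterior} provides a solution $(u_\eps,v_\eps)$, and equality of the two masses bounds it uniformly on $\overline X\times\overline Y$. Its active region is all of $X$. By Theorem \ref{ThInterior}, $u_\eps\in C^\infty(X)$ and $D^2u_\eps>0$. Along a subsequence, $(u_\eps,v_\eps)$ converges uniformly to a solution of the original problem, which we take as $(u,v)$.

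Fix $x_0\in\Sigma$ and set $K=\partial u(x_0)$. If $\rho_0$ and $\eps$ are small, $\nabla u_\eps(B_{\rho_0}(x_0))$ lies in a small neighborhood of $K$. In computations we drop the index $\eps$ and write
\[
y=\nabla u,\quad A=D^2u,\quad N=y-x=\nabla p,\quad r=\sqrt{|N|^2+2p},\quad\omega=N/r,\quad \cM=I-\omega\otimes\omega .
\]
By Lemma \ref{LemThreshold}, in $B_{\rho_0}(x_0)$ we have $|N|\approx r\approx1$, and the derivatives of $H$ at $(x,u,y)$ are bounded. All constants below are independent of $\eps$.

Let $L=u^{ab}\partial_{ab}-H_{y_a}\partial_a$, where $(u^{ab})=A^{-1}$, and set $\cT=1+\tr A+\tr A^{-1}+G'(p)$. Differentiating \eqref{EqMA} once gives
\begin{equation}\label{EqL}
Lx=O(1),\qquad Lu=n+y\cdot Lx,\qquad Ly=G'N+O(1).
\end{equation}
Consequently,
\begin{equation}\label{EqLN}
\tfrac12L|N|^2=\tr A+\tr A^{-1}-2n+N\cdot LN\ge c\cT-C .
\end{equation}

\subsection{The indefinite Pogorelov estimate}

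\begin{proposition}\label{PropPogorelov}
Let $\ell$ be a fixed affine function such that $S=\{u_\eps<\ell\}$ is compactly contained in $B_{\rho_0}(x_0)$. Set $\eta=\ell-u_\eps$ and $\Phi=\tr\big((\cM A)^2\big)$. Then $\eta^\beta\Phi\le C$ in $S$, with $\beta$ and $C$ independent of $\eps$.
\end{proposition}

The scheme of the proof is Pogorelov's, see \cite[Section 17.6]{GT}. However, the eigenvalues of $\cM A$ may have both signs, and the usual treatment of third derivatives fails. The following algebraic lemma replaces it.

\begin{lemma}\label{LemKato}
Let $(C_{ijl})$ be a symmetric tensor and let $Q_1,\dots,Q_n\in\R$, with $\Phi=\sum Q_i^2>0$. Set
\[
W_{ijl}=(Q_i+Q_j)C_{ijl},\qquad a_l=\sum_iQ_i^2C_{iil},\qquad t_l=\sum_iC_{iil}.
\]
Then $|W|^2\ge(4+c_n)|a|^2/\Phi-\sum_lQ_l^2t_l^2$, where $c_n>0$ depends only on $n$.
\end{lemma}

\begin{proof}
By homogeneity, take $\Phi=1$. Keeping only the entries $W_{iil}$, and $W_{ili}$ for $i\neq l$, we get $|W|^2\ge\sum_l(4a_l^2+D_l^2)$, where
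\[
D_l^2=4\sum_iQ_i^2(C_{iil}-a_l)^2+\sum_{i\ne l}(Q_i+Q_l)^2C_{iil}^2 .
\]
It is enough to show that $|a_l|\le C(D_l+|Q_lt_l|)$. Choose $j$ with $|Q_j|\ge n^{-1/2}$. If $|Q_l|\le|Q_j|/2$, both $|C_{jjl}-a_l|$ and $|C_{jjl}|$ are at most $CD_l$, and we are done.

Otherwise $|Q_l|\ge c$. We then have $|C_{iil}-a_l|\le CD_l$ when $|Q_i|\ge|Q_l|/2$, and $|C_{iil}|\le CD_l$ for the other indices. The first case occurs at least once. Summing over $i$ gives $|a_l|\le|t_l|+CD_l$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{PropPogorelov}]
We compute at a point where $\Phi\ge1$. Choose a basis $(\xi_i)$ with $A\xi_i\cdot\xi_j=\delta_{ij}$ and $\cM A\xi_i=Q_i\xi_i$. Then
\[
A^{-1}=\sum\xi_i\otimes\xi_i,\qquad \cM=\sum Q_i\,\xi_i\otimes\xi_i,\qquad\Phi=\sum Q_i^2 ,\qquad|\xi_i|^2+|A\xi_i|^2+|Q_i|\le C\cT .
\]
We write $\partial_i$ for the derivative along the constant vector $\xi_i$, and $\|\partial h\|^2=\sum(\partial_ih)^2$. The components of a vector $Z$ are $Z^i=A\xi_i\cdot Z$, so that $\sum(Z^i)^2\le|Z|^2\cT$.

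The terms containing $G'$ or $G''$ occur only where $p>0$. There $|\omega|<1$, all the $Q_i$ are positive, and
\begin{equation}\label{EqActive}
\sum Q_i|\xi_i|^2=\tr\cM\le n,\qquad\sum Q_i(\xi_i\cdot N)^2=\cM N\cdot N\le2p .
\end{equation}

\textbf{Step 1: derivatives of $\cM$.} We have $\frac12r^2=\frac12|y|^2-x\cdot y+u-m_0$. With \eqref{EqL}, this gives
\[
\partial_ir=\omega^i,\qquad rLr=\sum_j(Q_j-1)+N\cdot Ly .
\]
Differentiating $N=r\omega$, we obtain the key identity
\begin{equation}\label{EqKey}
\partial_i\omega=\frac{(\cM A-I)\xi_i}r=\frac{Q_i-1}r\,\xi_i ,
\end{equation}
and then
\[
rL\omega=\cM\,Ly-Lx-\frac1r\sum_j(Q_j-1)\,\omega-\frac2r\sum_i(Q_i-1)\,\omega^i\xi_i .
\]
Thus $L\omega=G'\cM\omega+Z$ with $\sum(Z^i)^2\le C\Phi\cT$. By \eqref{EqKey}, the components of $\partial_l\cM$ are
\[
E_{ijl}=-\frac{Q_l-1}r(\delta_{il}\omega^j+\delta_{jl}\omega^i),\qquad\text{so that }|E|^2\le C\Phi\cT .
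\]
Moreover,
\[
\sum_iQ_i(L\cM)^{ii}=-2G'\sum_iQ_i\omega^i(\cM\omega)^i-2\sum_iQ_i\omega^iZ^i-\frac2{r^2}\sum_iQ_i(Q_i-1)^2 .
\]
The last two sums are $O(\Phi\cT)$. For the first one, note that $(\cM\omega)^i=Q_i\,\xi_i\cdot\omega=(1-|\omega|^2)\omega^i$. Where $p>0$, the numbers $\omega^i(\xi_i\cdot\omega)$ are therefore nonnegative, and their sum is $|\omega|^2<1$. So the first sum is at most $\Phi$, and
\begin{equation}\label{EqLM}
\sum_iQ_i(L\cM)^{ii}\ge-C\Phi\cT .
\end{equation}

\textbf{Step 2: derivatives of $A$.} Let $C_{ijl}=\partial_i\partial_j\partial_lu$, and use the notation of Lemma \ref{LemKato}. Differentiating \eqref{EqMA} once and twice gives
\[
t_l=G'\,\xi_l\cdot N+O(\sqrt{\cT}),\qquad (LA)_{ii}=\sum_{j,l}C_{ijl}^2+R_i,
\]
where $R_i=G''(\xi_i\cdot N)^2+G'(1-|\xi_i|^2)+O(\cT)$. By \eqref{EqActive}, $\sum Q_i^2(\xi_i\cdot N)^2\le2p\sqrt\Phi$ where $p>0$. This factor $p$ is the one required by \eqref{EqTame}, and we get
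\begin{equation}\label{EqRem}
\sum_lQ_l^2t_l^2\le C\Phi\cT,\qquad\sum_iQ_i^2R_i\ge-C\Phi\cT .
\end{equation}

\textbf{Step 3: the differential inequality.} The product rule gives
\begin{align*}
\partial_l\Phi&=2a_l+2\sum_iQ_iE_{iil},\\
L\Phi&=|W|^2+4\sum_{i,j,l} W_{ijl}E_{ijl}+2|E|^2+2\sum_iQ_i(L\cM)^{ii}+2\sum_iQ_i^2R_i .
\end{align*}
By \eqref{EqLM}, \eqref{EqRem} and Lemma \ref{LemKato}, for every $\delta\in(0,1)$,
\[
\|\partial\Phi\|^2\le(4+\delta)|a|^2+C_\delta\Phi^2\cT,\qquad\Phi L\Phi\ge(1-\delta)(4+c_n)|a|^2-C_\delta\Phi^2\cT .
\]
Choosing $\delta$ small, we obtain
\begin{equation}\label{EqJacobi}
L\log\Phi\ge c\,\|\partial\log\Phi\|^2-C\cT .
\end{equation}

\textbf{Step 4: the maximum principle.} Consider a maximum point of $\eta^\beta\Phi\,e^{B|N|^2}$ in $S$, where $\beta\ge2$. We may assume that $\Phi\ge1$ there. Since $\|\partial|N|^2\|^2\le C\cT$, the first order condition gives
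\[
\beta\|\partial\log\eta\|^2\le\frac2\beta\big(\|\partial\log\Phi\|^2+CB^2\cT\big).
\]
We have $L\eta\ge-C$ by \eqref{EqL}. With \eqref{EqLN} and \eqref{EqJacobi}, the second order condition gives
\[
0\ge\Big(c-\frac2\beta\Big)\|\partial\log\Phi\|^2+\Big(cB-C-\frac{CB^2}\beta\Big)\cT-CB-\frac{C\beta}\eta .
\]
We choose $B$ large, and then $\beta$ large. It follows that $\eta\cT\le C$ at the maximum point. Since $\Phi\le C\cT^2$, the proposition is proved.
\end{proof}

\subsection{Proof of Theorem \ref{ThC11}}

\begin{proof}
\textbf{Step 1: the Hessian bound.} Take $y_0\in K$ and $e\in Y-y_0$. Let $\ell_0$ be the supporting affine function of $u$ with slope $y_0$, and set $b(x)=e\cdot(x-x_0)+t$ with $t>0$. By Lemma \ref{LemBoundary}, as $\delta\downarrow0$ the compact sets $\{u\le\ell_0+\delta b\}$ decrease to $(x_0+\mathcal N_Y(y_0))\cap\{b\ge0\}$. This set lies in $B_{Ct}(x_0)$, because $e\cdot\nu\le-c|\nu|$ for $\nu\in\mathcal N_Y(y_0)$.

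For small $t$ and $\delta$, Proposition \ref{PropPogorelov} therefore applies to $\ell=\ell_0+\delta b$ for all small $\eps$, and $\eta\ge c$ near $x_0$. Where $p_\eps>0$, it gives $A\le C\cM^{-1}$, which is \eqref{EqHessian} for $u_\eps$. In $U$ the gradients converge locally uniformly and the Hessians converge weakly. This proves \eqref{EqHessian}.

\textbf{Step 2: the free boundary.} The convex set $K$ does not contain $x_0$. After a rotation, $\partial p/\partial x_n\ge c$ almost everywhere near $x_0$. The level sets $\{p=s\}$, for small $s\ge0$, are then uniformly Lipschitz graphs. They converge uniformly to $\Sigma$ as $s\to0$. For $s>0$ they are smooth, and \eqref{EqHessian} gives $-1\le D^2p(\tau,\tau)\le C$ for unit tangent vectors $\tau$. They are thus bounded in $C^{1,1}$, and so is $\Sigma$.

\textbf{Step 3: $K$ is a point.} Translate so that $x_0=0$, and set $\bar v=v+u(0)$, so that $\bar v\ge0$ on $\overline Y$. By \eqref{EqBall} and Step 2, $K=[ae,be]$, where $e$ is the unit normal to $\Sigma$ and $0<a\le b$. Suppose that $a<b$. For small $h>0$, set
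\[
K_h=\overline Y\cap\{\bar v\le h\},\qquad D_h=h(K_h-K_h)^\circ\cap B_{\sqrt h}.
\]
The sets $K_h$ decrease to $K$, the density of $\gamma_1$ is bounded below on $K_h$, and $|x\cdot e|\le h/(b-a)$ on $h(K_h-K_h)^\circ$.

Let $E$ be the John ellipsoid of $K_h$, let $y\in\frac12E$ and $x=\nabla v(y)$. Then $x\in Ch(K_h-K_h)^\circ$. So $x\cdot y=x\cdot(y-be)+b\,x\cdot e\le Ch$, and
\[
0<p(x)=x\cdot y-\bar v(y)-\tfrac12|x|^2\le C_1h-\tfrac12|x|^2 .
\]
Thus $x\in CD_h$. By \eqref{EqMass}, $|K_h|\le C\,e^{G(C_1h)}|D_h|$.

Now fix $M$ large. Consider $x=the+z$ with $t\in[M,2M]$ and $z\in\frac12D_h$. For small $h$, we have $p(x)\ge b\,x\cdot e-\frac12|x|^2\ge C_1h$. We claim that $\partial u(x)\subset K_h$. If $y\in\partial u(x)$, then $\bar v(y')\le x\cdot(y'-be)$ for all $y'\in[be,y]$. If $y\notin K_h$, we may take $y'$ with $\bar v(y')=h$, and we get
\[
h\le2Mh\big(\max_{y''\in K_h}e\cdot y''-b\big)+h/2 .
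\]
This is false for small $h$, which proves the claim. The points $x$ considered fill a volume at least $cM|D_h|$. Hence \eqref{EqMass} gives $cMe^{G(C_1h)}|D_h|\le|K_h|$, a contradiction for large $M$.

So $u$ is differentiable at every point of $U\cup\Sigma$, and $\nabla u$ is continuous on this set. Injectivity follows from Theorem \ref{ThInterior} and Lemma \ref{LemBoundary}.
\end{proof}

\section{Power entropies: $C^{2,\alpha}$ regularity of the free boundary}\label{SecPower}

In this section, $F_0$ is the power entropy \eqref{EqPower} and $F_1$ is any smooth entropy. We set
\[
\theta=\frac1{k+1}=1-\frac1q\in(0,1),\qquad d(y)=\dist(y,\partial Y).
\]

\begin{theorem}[Main theorem]\label{ThMain}
Let $x_0\in\Sigma$, and assume that $\partial Y$ is $C^\infty$ near $y_0=T(x_0)$. Then there is $\alpha>0$ such that the following holds near $x_0$ and $y_0$.
\begin{itemize}
\item[(i)] The hypersurface $\Sigma$ is $C^{2,\alpha}$, and $T:\Sigma\to\partial Y$ is a local $C^{1,\alpha}$ diffeomorphism.
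\item[(ii)] The map $T$ is Lipschitz on $U\cup\Sigma$.
\item[(iii)] One has $d(T(x))\approx\dist(x,\Sigma)^{1/\theta}$. The map $T^{-1}$ is H\"older continuous up to $\partial Y$ with exponent $\theta$, and with no larger exponent.
\end{itemize}
\end{theorem}

We first show that the transport is oblique and that $p^{k+1}\approx d$. We then prove that the ratio $p^{k+1}/d$ has a H\"older trace on $\partial Y$. This trace enters the right-hand side of a \emph{uniformly elliptic} Monge--Amp\`ere equation on $\partial Y$, which gives (i). We denote by $\nu=\nabla d$ the inner normal.

\subsection{Obliqueness}

Obliqueness is the usual first step for the second boundary value problem \cite{Urb,CLW}. Here it follows from a barrier that needs no uniform convexity.

\begin{lemma}\label{LemOblique}
One has $\nu(y_0)\cdot(y_0-x_0)>0$.
\end{lemma}

\begin{proof}
Choose coordinates with $x_0=0$ and $\nu(y_0)=e_1$. In this proof, the index $1$ denotes the first coordinate. Let $w=u-u(0)-y_0\cdot x$. By Lemma \ref{LemBoundary}, $w$ vanishes exactly on the ray $-\R_+e_1$. This ray does not meet $U$, and $p(-se_1)=-s\,e_1\cdot y_0-s^2/2$. Hence $e_1\cdot y_0\ge0$.

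Suppose that $e_1\cdot y_0=0$, so that $Y\subset\{y_1>0\}$. We use the regularized solutions and the notation of Section \ref{SecReg}. Set $w_\eps=w+u_\eps-u+\|u_\eps-u\|_\infty\ge w$, and
\[
\mathcal W=(1-e^{-\lambda y_1})-(e^{Bx_1}-1)+Mw_\eps-\zeta,\qquad\zeta=\mu\,e^{\sigma|N|^2}.
\]
The parameters are chosen in the order $B,\rho,M,\lambda,\sigma,\mu,\eps$. Given $B\ge2$, take $\rho<\rho_0$ with $e^{B\rho}\le5/4$. Take $M$ such that $1-e^{Bx_1}+Mw>0$ on $\partial B_\rho$. We require $\lambda\ge4B$. We take $\mu$ so small that $\mathcal W>0$ on $\partial B_\rho$ and $\zeta\le\min(1/4,1/\sigma)$ in $B_\rho$. Since $\nabla u_\eps(0)\to y_0$, we have $\mathcal W(0)<0$ for small $\eps$.

Thus $\mathcal W$ has a negative interior minimum in $B_\rho$. At that point,
\[
0\le1-e^{-\lambda y_1}<e^{Bx_1}-1+\zeta\le\tfrac12 .
\]
If $x_1\ge0$, this gives $\lambda y_1/2\le2Bx_1+\zeta$. If $x_1<0$, it gives $\lambda y_1/2+B|x_1|/2\le\zeta$. In both cases $N_1=y_1-x_1\le\zeta$. By \eqref{EqL} and \eqref{EqLN},
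\[
0\le L\mathcal W\le-\tfrac12\lambda^2u_{11}-\tfrac12B^2u^{11}+(\lambda-c\sigma)G'\zeta+C(\lambda+B+M+1),
\]
where $c,C$ do not depend on the parameters. Since $u_{11}u^{11}\ge1$, the first two terms add up to at most $-\lambda B$. Taking $B\ge2C$, $\lambda$ large and $\sigma=\lambda/c$ gives a contradiction.
\end{proof}

We now return to the solution $(u,v)$ and work in $\Omega=Y\cap B_\rho(y_0)\subset V$, with $\rho$ small. We regard $x=\nabla v(y)$, $p$, $N=y-x$ and $A=(D^2v)^{-1}$ as functions of $y$, and \emph{all derivatives are now taken in $y$}.

At a point of $\partial Y$ near $y_0$, the limit points of $\nabla v$ are close to $x_0$ and not in $U$, so they lie on $\Sigma$. By Lemma \ref{LemBoundary}, $\nabla v$ extends continuously to $\overline\Omega$ and sends $\partial Y\cap\overline\Omega$ into $\Sigma$. By Lemma \ref{LemOblique} and \eqref{EqHessian}, we have in $\Omega$
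\begin{equation}\label{EqBasic}
N\cdot\nu\ge c,\qquad A|_{N^\perp}\le C,\qquad D^2v\ge c\Big(I-\frac{N\otimes N}{|N|^2}\Big),\qquad\det A\approx p^k .
\end{equation}

Introduce the operator $\cL=A_{ab}\partial_{ab}+(\nabla\log f_0)(x)\cdot\nabla$. We have $\nabla p=A^{-1}N$, hence
\[
A_{ab}\partial_{ab}p=N\cdot\nabla\log\det D^2v+n-\tr A^{-1}.
\]
By \eqref{EqMA}, $\log\det D^2v+k\log p+\log f_0(x)$ is a Lipschitz function of $y$. Therefore, for every smooth function $\Xi$ on $(0,+\infty)$,
\begin{equation}\label{EqLXi}
\cL\,\Xi(p)=\Big(\Xi''-\frac kp\,\Xi'\Big)N\cdot\nabla p+\Xi'\,\big(O(1)-\tr A^{-1}\big).
\end{equation}
The first term vanishes for $P=p^{k+1}$.

\subsection{Growth near the boundary}

The ratio $P/d$ is a curved analogue of the one used by Jhaveri and Savin \cite{JS} in a half-space.

\begin{lemma}\label{LemGrowth}
Near $y_0$, one has $P\approx d$.
\end{lemma}

\begin{proof}
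For $y_1\in\partial Y\cap B_{\rho/2}(y_0)$, let $\Lambda_\pm=d\pm|y-y_1|^2$. For small $\rho$, we have $N\cdot\nabla\Lambda_\pm\ge c$ in $\Omega$.

At a critical point of $\Lambda_\pm-\lambda\Xi(p)$, we have $A\nabla\Lambda_\pm=\mu N$ with $\mu=\lambda\Xi'(p)$. The quadratic form $A$ is then block diagonal for the decomposition $N^\perp\oplus\R\nabla\Lambda_\pm$. By \eqref{EqBasic},
\begin{equation}\label{EqCritical}
\det A\le C\mu,\qquad\tr A\le C(1+\mu).
\end{equation}

For $\Xi=p^{k+1}$ and $\lambda$ small, \eqref{EqCritical} contradicts $\det A\approx p^k$. So $\Lambda_+-\lambda P$ has no critical point. It is nonnegative on $\partial\Omega$ for small $\lambda$, hence also in $\Omega$.

Next take $\Xi(p)=\int_0^ps^ke^{-Bs}\ud s$. At an interior maximum of $\Lambda_--\lambda\Xi(p)$, \eqref{EqLXi} and \eqref{EqCritical} give
\[
0\ge-C(1+\mu)+B\,N\cdot\nabla\Lambda_-+\mu\tr A^{-1}.
\]
Since $\tr A^{-1}\ge cp^{-k/n}$, this is impossible if $B$ is large and $\rho$ is small, whatever $\lambda>0$ is. On $\partial\Omega$, the function $\Lambda_-$ is positive only where $d\ge\rho^2/4$, and $p$ is bounded below there. Hence $\Lambda_-\le\lambda\Xi(p)\le\lambda P$ in $\Omega$ for large $\lambda$.

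We conclude by taking for $y_1$ the projection of $y$ on $\partial Y$.
\end{proof}

Let $\zeta\ge0$ be continuous and supported near $y_0$. As a function of $x$, the pressure is $C^1$ up to $\Sigma$, with gradient $N\neq0$. The identity $T_*\gamma_0=\gamma_1$ and the coarea formula give
\begin{equation}\label{EqLayer}
\lim_{t\to0}\frac1t\int_{\{P<t\}}\zeta\ud\gamma_1=c_0\theta\int_\Sigma\zeta(T)\,\frac{f_0}{|N|}\ud\cH^{n-1}.
\end{equation}
With Lemma \ref{LemGrowth}, we deduce that
\begin{equation}\label{EqArea}
\cH^{n-1}(T^{-1}E)\approx\cH^{n-1}(E)\qquad\text{for Borel sets $E\subset\partial Y$ near $y_0$.}
\end{equation}

For $y_i\in\partial Y$, we write $x_i,N_i,\nu_i$ for the corresponding values of $x,N,\nu$. We also set $v_1(y)=v(y)-v(y_1)-x_1\cdot(y-y_1)$.

\begin{lemma}\label{LemSections}
For $y_1,y_2\in\partial Y$ and $y\in\overline Y$ near $y_0$,
\begin{gather}
|x_2-x_1|\le C|y_2-y_1|,\qquad(x_2-x_1)\cdot(y_2-y_1)\ge c|y_2-y_1|^2,\label{EqBiLip}\\
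v_1(y)\approx|y-y_1|^2+d(y)^{1+\theta}.\label{EqShape}
\end{gather}
\end{lemma}

\begin{proof}
The chord $[y_1,y_2]$ is almost orthogonal to $\nu$, so it makes a definite angle with $N$. We integrate the third inequality of \eqref{EqBasic} along nearby interior chords. This gives $v_1(y_2)\ge c|y_2-y_1|^2$ and the second part of \eqref{EqBiLip}. In particular, $T$ is Lipschitz on $\Sigma$.

Let $\delta=|y_2-y_1|$, and join $y_1$ to $y_2$ by a curve in $\partial Y\cap B_{2\delta}(y_1)$. Its preimage joins $x_1$ to $x_2$ in $\Sigma$. The $c\delta$-neighborhood of this preimage in $\Sigma$ has area at least $c\delta^{n-2}|x_2-x_1|$, and $T$ sends it into $B_{3\delta}(y_1)$. By \eqref{EqArea}, $|x_2-x_1|\le C\delta$. This proves \eqref{EqBiLip}, and also \eqref{EqShape} for $y\in\partial Y$.

For $y\in\Omega$, the definition of $p$ gives the identity
\begin{equation}\label{EqPressure}
p=N_1\cdot(x-x_1)-\tfrac12|x-x_1|^2+(y-y_1)\cdot(x-x_1)-v_1(y),
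\end{equation}
where $0\le v_1(y)\le(y-y_1)\cdot(x-x_1)$. Thus $N_1\cdot(x-x_1)=p+o(|x-x_1|)$ as $y,y_1\to y_0$.

Now let $\delta=|y-y_1|$. For a unit vector $\tau\perp\nu_1$ and a large constant $M$, take $y_2=y_1+M\delta\tau+O(M^2\delta^2)$ on $\partial Y$. The monotonicity inequality $(x-x_2)\cdot(y_2-y)\le0$ and \eqref{EqBiLip} give
\[
(x-x_1)\cdot\tau\le C(M^{-1}+M\delta)|x-x_1|+CM\delta .
\]
Since $N_1$ is transversal to $\nu_1^\perp$, we obtain $|x-x_1|\le C(p+|y-y_1|)$ near $y_0$. Going back to \eqref{EqPressure},
\[
N_1\cdot\nabla v_1=p+O(p^2+|y-y_1|^2).
\]
Finally, write $y=y_2+sN_1$ with $y_2\in\partial Y$ and $s\approx d(y)$. Integrating along $[y_2,y]$ and using $p\approx d^\theta$ gives \eqref{EqShape}.
\end{proof}

\subsection{Sharp Hessian bounds}

For $y_1\in\partial Y$ near $y_0$ and $t>0$ small, set $h=t^{1+\theta}$. We rescale by
\begin{equation}\label{EqScaling}
y=y_1+\sqrt h\,z'+t\,z_n\frac{N_1}{N_1\cdot\nu_1},\quad z'\in\nu_1^\perp,\qquad\tilde v(z)=\frac{v_1(y)}h .
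\end{equation}
On bounded sets of $z$, we have $d/t=z_n+O(t^\theta)$.

\begin{lemma}\label{LemWhitney}
On every compact subset of $\{z_n>0\}$, one has $D^2\tilde v\approx I$, uniformly in $y_1$ and in small $t$. Consequently, near $y_0$,
\begin{equation}\label{EqSharp}
\tr A\le C,\qquad A\nu\cdot\nu\approx d^{1-\theta},\qquad\tr A^{-1}\le Cd^{\theta-1}.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{EqShape}, $\tilde v$ and $\nabla\tilde v$ are locally bounded in the half-space. The vector $x-x_1$ is the image of $\nabla\tilde v$ by a linear map of norm $O(t^\theta)$. By \eqref{EqPressure}, $\tilde p=p/t^\theta$ is a polynomial in $(z,\tilde v,\nabla\tilde v)$ with bounded coefficients. By Lemma \ref{LemGrowth}, $\tilde p\approx z_n^\theta$. Since $k\theta=1-\theta$, equation \eqref{EqMA} becomes
\[
\det D^2\tilde v=\tilde p^{\,-k}\,e^{\tilde H(z,\tilde v,\nabla\tilde v)},
\]
where $\tilde H$ and its derivatives are uniformly bounded.

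Any locally uniform limit as $t\to0$ is comparable to $|z'|^2+z_n^{1+\theta}$. Its Monge--Amp\`ere measure has a density comparable to $z_n^{\theta-1}$. Its contact sets are bounded, because it grows superlinearly. If one of them were not a point, (C1) would put all the extreme points of its closure in $\{z_n=0\}$, which is absurd. So all the limits are strictly convex. By compactness and (C2), $\tilde v$ is locally bounded in $C^{1,\alpha}$, and then in $C^{2,\alpha}$. Hence $D^2\tilde v\approx I$.

The point $y=y_1+t\nu_1$ corresponds to $z=e_n+o(1)$. There, $A$ is comparable to $I-\nu_1\otimes\nu_1+t^{1-\theta}N_1\otimes N_1$. This gives \eqref{EqSharp}.
\end{proof}

\subsection{The Monge--Amp\`ere equation on the boundary}

By \eqref{EqLXi} and \eqref{EqSharp}, we have $|\cL P|+|\cL d|\le C$. We can therefore adapt Krylov's boundary estimate \cite{Kry}, \cite[Theorem 9.31]{GT} to the degenerate operator $\cL$.

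\begin{lemma}\label{LemKrylov}
Near $y_0$, the ratio $P/d$ extends continuously to $\partial Y$. Its trace $\kappa$ is positive and H\"older continuous.
\end{lemma}

\begin{proof}
Let $S_t=\{y\in Y:|y-y_1|^2+d^{1+\theta}<t^{1+\theta}\}$. It is enough to find $M>1$ and $c>0$ such that, uniformly in $y_1$ and in small $t$,
\begin{equation}\label{EqOsc}
\osc_{S_t}\frac Pd\le(1-c)\osc_{S_{Mt}}\frac Pd+Ct^\theta .
\end{equation}
Indeed, iteration then bounds the oscillation on $S_t$ by a positive power of $t$.

Let $y_2\in\partial Y$ with $|y_2-y_1|\le2\sqrt h$. Consider the barrier
\[
\Lambda=d+t^{-\theta}\big(d^{1+\theta}-\delta|y-y_2|^2\big)\qquad\text{in }D=Y\cap\{d<t,\ |y-y_2|^2<2h/\delta\}.
\]
By \eqref{EqSharp}, $\cL d^{1+\theta}\ge c$ and $\cL|y-y_2|^2\le C$. So $\cL\Lambda\ge ct^{-\theta}$ for a fixed small $\delta$. Moreover, $\Lambda\le2t$ on the top $\partial D\cap\{d=t\}$, and $\Lambda\le0$ on the rest of $\partial D$.

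Let $a_-$ and $a_+$ be the infimum and the supremum of $P/d$ on $S_{Mt}$. One of the two functions $w=P-a_-d$ and $w=a_+d-P$ is at least $\frac12(a_+-a_-)t$ at $y_1+t\nu_1$. This function is nonnegative in $S_{Mt}$, and $|\cL w|\le C$.

In the variables \eqref{EqScaling}, the operator $h\cL$ has a bounded drift. By Lemma \ref{LemWhitney}, it is uniformly elliptic on compact subsets of the half-space. Also, $h\cL(w/t)=O(t^\theta)$. For $M$ large, the Krylov--Safonov Harnack inequality \cite[Sections 9.7--9.8]{GT} gives
\[
w\ge2\sigma t\quad\text{on the top of $D$},\qquad\text{where }\sigma=c(a_+-a_-)-Ct^\theta .
\]

Let $C'$ be a large constant. If $\sigma\le C't^\theta$, then $a_+-a_-\le Ct^\theta$ and \eqref{EqOsc} is trivial. Otherwise $\cL(w-\sigma\Lambda)<0$ in $D$ and $w\ge\sigma\Lambda$ on $\partial D$, so $w\ge\sigma\Lambda$ in $D$. Given $y\in S_t$, we take for $y_2$ its projection on $\partial Y$, and we get $w(y)\ge\sigma d(y)$. This proves \eqref{EqOsc}.
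\end{proof}

\begin{proof}[Proof of Theorem \ref{ThMain}]
Since $D^2u=A$ is bounded and $U$ is locally a $C^{1,1}$ domain, (ii) holds. Statement (iii) follows from Lemma \ref{LemGrowth}, from $p\approx\dist(x,\Sigma)$ and from the bound $|D^2v|\le Cd^{\theta-1}$.

To prove (i), let $s\mapsto\mathsf y(s)$ be a smooth parametrization of $\partial Y$ near $y_0$ by a ball of $\R^{n-1}$. Set $\mathsf v=v\circ\mathsf y$ and $\mathsf x=T^{-1}\circ\mathsf y$. By \eqref{EqBiLip}, $\mathsf x$ is a bi-Lipschitz parametrization of $\Sigma$. It satisfies
\[
\mathsf x\cdot\partial_i\mathsf y=\partial_i\mathsf v\quad(1\le i\le n-1),\qquad\mathsf x\cdot\mathsf y-\mathsf v-\tfrac12|\mathsf x|^2=m_0 .
\]
In particular, $\mathsf v\in C^{1,1}$. The gradients of these $n$ equations with respect to $\mathsf x$ are the $\partial_i\mathsf y$ and $N$. They are independent by Lemma \ref{LemOblique}. By the implicit function theorem, $\mathsf x$ is a smooth function of $(s,\mathsf v,\nabla\mathsf v)$.

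Consider the symmetric matrix
\[
\mathsf W_{ij}=\partial_i\mathsf x\cdot\partial_j\mathsf y=\partial_{ij}\mathsf v-\mathsf x\cdot\partial_{ij}\mathsf y .
\]
By \eqref{EqBiLip}, $cI\le\mathsf W\le CI$ almost everywhere. The $\partial_i\mathsf x$ span $N^\perp$ and the $\partial_j\mathsf y$ span $\nu^\perp$. Hence $\det\mathsf W=J_{\mathsf x}J_{\mathsf y}\,N\cdot\nu/|N|$, where $J_{\mathsf x}$ and $J_{\mathsf y}$ are the area elements. By Lemma \ref{LemKrylov}, the left-hand side of \eqref{EqLayer} equals $\int_{\partial Y}\zeta\,g_1(\psi)f_1\,\kappa^{-1}\ud\cH^{n-1}$. The area formula then determines $J_{\mathsf x}$, and we obtain
\begin{equation}\label{EqBoundaryMA}
\det\big(D^2\mathsf v-\mathsf x\cdot D^2\mathsf y\big)=\frac{(g_1(\psi)f_1)(\mathsf y)\ N\cdot\nu}{c_0\,\theta\,f_0(\mathsf x)\,\kappa(\mathsf y)}\,J_{\mathsf y}^2\qquad\text{a.e.}
\end{equation}
The right-hand side is positive and H\"older continuous, and $\mathsf x\cdot D^2\mathsf y$ is Lipschitz.

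On the set $\{cI\le\mathsf W\le CI\}$, the function $\log\det$ coincides with the concave, uniformly elliptic operator
\[
\mathsf W\mapsto\inf_{cI\le\mathsf W_0\le CI}\ \log\det\mathsf W_0+\tr\big(\mathsf W_0^{-1}(\mathsf W-\mathsf W_0)\big).
\]
A $C^{1,1}$ function that solves such an equation almost everywhere is a viscosity solution. Viscosity solutions of concave uniformly elliptic equations with H\"older data are $C^{2,\alpha}$ for some $\alpha>0$ \cite[Theorems 6.6 and 8.1]{CC}. Thus $\mathsf v\in C^{2,\alpha}$ and $\mathsf x\in C^{1,\alpha}$. So $T|_\Sigma$ is a $C^{1,\alpha}$ diffeomorphism. The unit normal $(T(x)-x)/|T(x)-x|$ is then $C^{1,\alpha}$ on $\Sigma$, which means that $\Sigma$ is $C^{2,\alpha}$.
\end{proof}

\begin{remark}
If both entropies are powers and both domains are smooth, Theorem \ref{ThMain} applies at every point of both free boundaries. The free boundary is indeed present in simple situations. Let $R=\sqrt{-2(m_0+m_1)}$. No mass travels farther than $R$, and \eqref{EqConstraint} forces $U\ne\emptyset$ if $\dist(X,Y)<R$. In that case, $\Sigma\ne\emptyset$ as soon as some point of $X$ is at distance more than $R$ from $Y$.
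\end{remark}

\subsection{An application to the porous medium equation}

\begin{corollary}
Let $q>1$ and $\tau>0$. Let $\mu$ minimize
\[
\frac1{2\tau}W_2^2(\mu,\rho_1)+\frac1{q-1}\int_{\R^n}\mu^q
\]
among densities with the same mass as $\rho_1$. Then $\{\mu>0\}$ is a bounded $C^{1,1}$ domain. If $\partial Y$ is smooth, this domain is $C^{2,\alpha}$ for some $\alpha>0$, and the optimal map from $\mu$ to $\rho_1$ is Lipschitz on it.
\end{corollary}

\begin{proof}
In \eqref{EqUOT}, take for $X$ a large ball and $f_0=1$. Take for $F_0$ the entropy \eqref{EqPower} with $\lambda=q\tau$, and for $F_1$ the exact constraint. Recall that $p(x)=\max_y\frac12(r(y)^2-|x-y|^2)$. Since $\gamma_0=c_0p_+^k$ has mass $|\rho_1|$, the radii $r(y)$ are bounded independently of $X$. So $\{p>0\}$ is compactly contained in $X$ if $X$ is large.

By \eqref{EqConstraint}, $\frac12W_2^2(\mu',\rho_1)+\int p\,\mu'$ is minimal at $\mu'=\gamma_0$ among densities of mass $|\rho_1|$ on $\R^n$. Moreover, $\gamma_0$ is the unique pointwise minimizer of $\frac{\tau}{q-1}(\mu')^q-p\mu'$. Hence $\mu=\gamma_0$. Theorems \ref{ThInterior}, \ref{ThC11} and \ref{ThMain} apply, and $\Sigma=\partial U$ is compact.
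\end{proof}

\section{Summary and future directions}

For the quadratic cost on convex domains, a finite slope of a smooth entropy at zero does not destroy the regularity of unbalanced optimal transport. It creates a free boundary. For power entropies, this boundary is locally $C^{1,1}$ for every convex target, and locally $C^{2,\alpha}$ for smooth ones.

Several questions are left open. Our exponent $\alpha$ comes from a Harnack inequality, and we have not proved that $\Sigma$ is $C^\infty$. By \eqref{EqBoundaryMA}, this is a question about the smoothness of the trace $\kappa$. We say nothing about the points where $\Sigma$ reaches $\partial X$, nor about entropies for which $g$ is discontinuous.

Finally, Proposition \ref{PropPogorelov} rests on the geometry of spheres in Euclidean space. It would be interesting to find its counterpart for other costs satisfying the Ma--Trudinger--Wang condition, starting with the Wasserstein--Fisher--Rao cost on the spheres considered in \cite{GGV}.

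\end{document}
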